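# Short Proofs of Representation Learning with Non-contrastive Self-supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Chen, Du and Tian (2021) showed that a linear network trained by DirectSet($\alpha$) learns the projection onto the features that augmentation leaves unchanged. They also bounded the numbers of unlabeled and labeled samples required. We give short, complete proofs of their convergence theorem and both sample bounds. A single factorization shows that the update shrinks the current error at a positive rate. This handles invariant and nuisance features, in continuous and discrete time, without a case analysis. The downstream bound follows from the optimality condition of ridge regression, with no matrix inverse, and its dependence on the representation error improves from $\varepsilon^{1/3}$ to $\varepsilon$. We also correct the initialization range in the finite-sample theorem.

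## 1 Introduction

Non-contrastive self-supervised learning (**nc-SSL**) trains a network to predict the representation of one augmented view of an input from another. BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) are the standard examples. A constant representation makes this prediction trivial, so the objective alone does not explain what these methods learn.

Wang et al. (2021) gave an explanation for linear networks in three theorems:

1. Gradient flow with suitable weight decay converges to a multiple of the projection onto the invariant subspace.
2. Gradient descent approximates this limit from polynomially many samples.
3. Given an approximate projection, the number of labels needed downstream depends only on the dimension of that subspace.

The first is the central result. The proofs of the three together use seven auxiliary lemmas, Bernstein's inequality and perturbation bounds for matrix inverses. We ask how much of this is needed.

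**Main Contributions.** First, we prove the convergence theorem from one identity and one substitution (Theorem 1). The argument also gives an exponential rate.

Second, the same identity controls gradient descent. The finite-sample theorem then needs only a Lipschitz bound and Markov's inequality (Theorem 2). Its printed hypothesis $\delta>1/2$ is insufficient, and we replace it by the exact condition. The original result concerns $\alpha=1$, and an optional appendix extends it to every $\alpha>0$.

Third, we derive the downstream theorem from one scalar equation, with a sharper bound (Theorem 3).

**Organization.** Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results and explains the ideas, and Section 5 concludes. Appendix A contains the proofs, Appendix B the extension to general $\alpha$, and Appendix C the two Gaussian inequalities that we quote.

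## 2 Related Works

**Dynamics of non-contrastive methods:** Tian et al. (2021) introduced DirectPred and reduced linear nc-SSL to scalar equations. The weight decay threshold and the two basins of attraction appear in their analysis. Eigenmode analyses were later developed for the cosine loss by Halvagal et al. (2023) and Bao (2023). Wen & Li (2022) studied a nonlinear model with a trained predictor. Ponce et al. (2025) and De Melo Costa et al. (2026) studied the stability of equilibria in linear models. We know of no proof of the three theorems considered here other than the original.

**Techniques:** Our tools are classical. Separation of variables and the discrete Grönwall argument are textbook methods. Testing a least-squares optimality condition against the estimation error is a form of the *basic inequality* (see Wainwright, 2019, Chapter 13). The matrix Lipschitz estimate in Appendix B is also known (see Andersson et al., 2015).

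**Comparison with Wang et al. (2021):** The model, the two scalar equations and the plan of comparing empirical with population iterates are theirs. The arguments differ as follows.

| Step | Wang et al. | This paper |
|---|---|---|
| Reduction to scalars | Simultaneous diagonalizability, propagated in time | Construct a solution and use uniqueness |
| Gradient flow | A sign analysis for each subspace | One substitution for both |
| Gradient descent | A separate lemma with three cases | The same identity as for the flow |
| Sampling error | Singular value bounds, Bernstein's inequality and a union bound | One second moment |
| Downstream task | Closed-form solution, inverse perturbation and four lemmas | One optimality equation |

Their proof of Theorem 1 is already brief. Ours removes its diagonalization and case distinctions, and supplies the rate for which they need a second analysis. The largest savings in length are in Theorems 2 and 3. We do not revisit the variants in their appendices, such as deep networks.

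## 3 Preliminaries

### 3.1 Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The orthogonal projection onto a subspace $S$ is $P_S$. Functions of a symmetric matrix are applied to its eigenvalues.

### 3.2 DirectSet($\alpha$) and DirectCopy

Given views $x_1,x_2$ of an input $x$, an online network $W$ and a predictor $W_p$ are matched to a target network $W_a$ through the loss

$$\tfrac12\,\mathbb E\,\|W_pWx_1-\mathrm{StopGrad}(W_ax_2)\|^2 .$$

We use exactly the version of DirectSet($\alpha$) analyzed by Wang et al. It sets $W_a=W$ and $W_p=(W\,\mathbb E[xx^\top]W^\top)^\alpha$, where $\alpha>0$, and trains $W$ with weight decay $\eta$. DirectCopy is the case $\alpha=1$.

Write $C_0=\mathbb E\,xx^\top$, $C_1=\mathbb E\,x_1x_1^\top$ and $C_2=\mathbb E\,x_2x_1^\top$. The gradient in $W$ is $W_p^\top(W_pWC_1-W_aC_2)$, so the update direction is

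$$V(W)=W_pWC_2-W_p^2WC_1-\eta W,\qquad W_p=(WC_0W^\top)^\alpha. \tag{1}$$

Gradient flow is $\dot W=V(W)$. For the empirical loss, each $C_j$ is replaced by its average $\hat C_j$ over $n$ independent triples $(x,x_1,x_2)$, which gives a direction $\hat V$. Gradient descent is then $\widetilde W_{t+1}=\widetilde W_t+\gamma\hat V(\widetilde W_t)$.

## 4 Theoretical Analysis of DirectSet($\alpha$)

### 4.1 Setup

**Assumption 1 (Network).** The matrices $W,W_p,W_a$ are $d\times d$, and training starts at $W=\delta I$ with $\delta>0$.

**Assumption 2 (Data).** The space $\mathbb R^d$ is the orthogonal sum of an invariant subspace $S$ of dimension $r$ and a nuisance subspace $B$. We have $x\sim\mathcal N(0,I)$. Given $x$, the two views are independent with law $\mathcal N(x,\sigma^2P_B)$.

Put $a=1+\sigma^2$. Then $C_0=C_2=I$ and $C_1=P_S+aP_B$. For $0<\eta<1/4$, define

$$p_\pm=\frac{1\pm\sqrt{1-4\eta}}2,\qquad c=p_+^{1/(2\alpha)}<1,\qquad R=\max(\delta,1).$$

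The numbers $p_\pm$ are the roots of $p^2-p+\eta$.

### 4.2 Gradient Flow on Population Loss

**Theorem 1.** *Under Assumptions 1 and 2, let $\alpha>0$ and suppose that*

$$\frac1{4(1+\sigma^2)}<\eta<\frac14,\qquad \delta>p_-^{1/(2\alpha)}. \tag{2}$$

*Then the gradient flow has a unique solution on $[0,\infty)$, and it converges to $cP_S$. More precisely,*

$$\|W(t)-cP_S\|\le Re^{-mt},$$

*where $m>0$ depends only on $\alpha,\sigma,\eta,\delta$.*

At a matrix $W=sP_S+bP_B$ lying between $\delta I$ and $cP_S$, the update has the form

$$V(W)=-k_S(s)\,(s-c)\,P_S-k_B(b)\,b\,P_B. \tag{3}$$

The hypotheses (2) make both coefficients positive, so they lie between constants $0<m\le M$. Each of the errors $s-c$ and $b$ therefore decays at rate at least $m$, whatever its sign. Appendix A.1 gives the proof.

### 4.3 Sample Complexity of nc-SSL

**Theorem 2.** *Under the hypotheses of Theorem 1, there are constants $K,\kappa$, depending only on $\alpha,\sigma,\eta,\delta$, with the following property. Let $0<\gamma\le1/M$, $0<\varepsilon\le1$ and $n\ge Kd^2\varepsilon^{-\kappa}$. Then, with probability at least $0.99$,*

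$$\|\widetilde W_T-cP_S\|\le\varepsilon\qquad\text{for}\qquad T=\left\lceil\frac{\log(2R/\varepsilon)}{m\gamma}\right\rceil .$$

By (3), population gradient descent needs only logarithmically many steps. Over that period the sampling error grows by at most a power of $1/\varepsilon$. Appendix A.2 gives the proof.

**Relation to the original statement:** Wang et al. take $\alpha=1$, $\sigma^2=\Theta(1)$, $\gamma=\Theta(1)$, $1/2<\delta=O(1)$, and

$$\frac{1+\sigma^2/4}{4a}<\eta<\frac{1+3\sigma^2/4}{4a}. \tag{4}$$

Their proof takes $\gamma$ to be a sufficiently small constant and treats only $\delta^2\ge1/2$. Since $p_-<1/2$, Theorem 2 covers all of these cases. It also covers the rest of their printed range, except where $\delta^2\le p_-$. There the printed conclusion is false. Appendix A.3 proves this, and checks that our constants are uniform over the range their proof treats.

### 4.4 Sample Complexity on Downstream Tasks

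**Assumption 3 (Downstream data).** We observe $n$ independent pairs $(z_i,y_i)$ with $z_i\sim\mathcal N(0,I)$ and $y_i=\langle z_i,w^*\rangle+\xi_i$. Here $w^*\in S$ is a unit vector, and $\xi_i\sim\mathcal N(0,\beta^2)$ is independent of $z_i$.

Write $P=P_S$. For a matrix $\hat P$ fixed independently of these data, let $\hat w$ minimize

$$\frac1{2n}\sum_{i=1}^n\big(\langle\hat Pz_i,w\rangle-y_i\big)^2+\frac\rho2\|w\|^2 .$$

**Theorem 3.** *Under Assumption 3, suppose that $\|\hat P-P\|_F\le\varepsilon$ and $\rho\ge\varepsilon^2>0$. Let $0<\zeta<1$ and $u=\sqrt{2\log(5/\zeta)}$. If $n\ge4(\sqrt r+u)^2$, then with probability at least $1-\zeta$,*

$$\|\hat P\hat w-w^*\|\le100\left(\varepsilon+\rho+\beta\,\frac{\sqrt r+u}{\sqrt n}\right).$$

*The same bound holds for $\|\hat P^\top\hat w-w^*\|$.*

For $\varepsilon<1$ and $\zeta<1/2$, the choice $\rho=\varepsilon^{1/3}$ gives Theorem 3 of Wang et al. The choice $\rho=\varepsilon$ improves its first term from $\varepsilon^{1/3}$ to $\varepsilon$. Theorem 2, applied with accuracy $c\varepsilon/\sqrt d$, supplies a suitable matrix $\hat P=\widetilde W_T/c$.

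The idea is that the data control the estimation error inside $S$. The representation shrinks the error outside $S$ by a factor $\varepsilon$, so a penalty of size $\varepsilon^2$ is enough to control that part. Appendix A.4 gives the proof.

## 5 Conclusion

The guarantees for DirectSet($\alpha$) rest on two elementary facts: the factorization (3) and the optimality condition for ridge regression. Using them directly shortens the proofs and sharpens the conclusions. As in the original work, the analysis of training depends on the scaled identity initialization.

## A Proofs of the Main Results

### A.1 Gradient Flow on Population Loss

**Proof of Theorem 1.** If $W=sP_S+bP_B$ with $s>0$ and $b\ge0$, then $W_p=s^{2\alpha}P_S+b^{2\alpha}P_B$. Hence (1) reads

$$V(W)=-s\,(s^{4\alpha}-s^{2\alpha}+\eta)\,P_S-b\,(ab^{4\alpha}-b^{2\alpha}+\eta)\,P_B .$$

This is (3), with

$$k_S(s)=s\,(s^{2\alpha}-p_-)\,\frac{s^{2\alpha}-c^{2\alpha}}{s-c},\qquad k_B(b)=a\Big(b^{2\alpha}-\frac1{2a}\Big)^2+\eta-\frac1{4a}.$$

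At $s=c$ the quotient means $2\alpha c^{2\alpha-1}$. By (2), $k_S$ is positive on the closed interval between $\delta$ and $c$, and $k_B$ is positive on $[0,\delta]$. By continuity, their values on these intervals lie in some $[m,M]$ with $m>0$.

Let $(k,\lambda_*)$ be either $(k_S,c)$ or $(k_B,0)$. To solve $\dot\lambda=-k(\lambda)(\lambda-\lambda_*)$ with $\lambda(0)=\delta$, put

$$\lambda=\lambda_*+(\delta-\lambda_*)e^{-\theta},\qquad\text{where}\quad\dot\theta=k(\lambda),\quad\theta(0)=0 .$$

For every $\theta\ge0$ we have $k(\lambda)\in[m,M]$. So $\theta(t)$ exists for all $t\ge0$, and $\theta(t)\ge mt$. By (3), the two resulting functions give a solution $W(t)=s(t)P_S+b(t)P_B$ with $\|W(t)-cP_S\|\le Re^{-mt}$.

This solution is invertible at every finite time, and $V$ is smooth on the invertible matrices. It is therefore the only solution starting at $\delta I$. $\square$

### A.2 Gradient Descent on Empirical Loss

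**Proof of Theorem 2.** Let $W_0=\delta I$ and $W_{t+1}=W_t+\gamma V(W_t)$. By (3), a step multiplies each error $\lambda-\lambda_*$ by $1-\gamma k(\lambda)\in[0,1-\gamma m]$. Thus $\lambda$ stays between $\delta$ and $\lambda_*$, and

$$\|W_t\|\le R\quad\text{for all }t,\qquad\|W_T-cP_S\|\le Re^{-m\gamma T}\le\varepsilon/2 .$$

Put $\tau=\max_j\|\hat C_j-C_j\|_F$ and $D_t=\max(\tau,\|\widetilde W_t-W_t\|_F)$. It suffices to show that $D_T\le\varepsilon/2$ with probability at least $0.99$.

**Growth of the error:** While $D_t\le1/2$, all of $W_t,\widetilde W_t,C_j,\hat C_j$ have spectral norm at most $\Lambda=R+a$. For $\alpha=1$, the three terms of (1) are products of five, eight and one of these matrices or their transposes. Replacing one factor at a time gives

$$\|\hat V(\widetilde W_t)-V(W_t)\|_F\le LD_t \tag{5}$$

with $L=14\Lambda^7$. For other $\alpha$, Appendix B gives (5) with $L=L(\alpha,\Lambda)$.

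Thus $D_0=\tau$, and $D_{t+1}\le(1+\gamma L)D_t$ whenever $D_t\le1/2$. If

$$\tau\le\tau_0:=\tfrac12\,\varepsilon\,e^{-L\gamma T},$$

then induction gives $D_t\le e^{L\gamma t}\tau\le\varepsilon/2$ for all $t\le T$.

**Size of the sampling error:** Each entry of $\hat C_j$ averages $n$ independent copies of a product of two centered Gaussians, each of variance at most $a$. By Cauchy–Schwarz, such a product has second moment at most $3a^2$. Summing the variances of all $3d^2$ entries gives $\mathbb E\tau^2\le9a^2d^2/n$.

By Markov's inequality, $\Pr(\tau>\tau_0)\le0.01$ once $n\ge900a^2d^2/\tau_0^2$. Since $\gamma\le1/m$, we have $e^{L\gamma T}\le(2eR/\varepsilon)^{L/m}$. It is therefore enough that

$$n\ge3600\,a^2d^2\,\varepsilon^{-2}\,(2eR/\varepsilon)^{2L/m}.\qquad\square$$

### A.3 The Original Parameter Range

In this subsection $\alpha=1$, so $k_S(s)=s(s+c)(s^2-p_-)$.

**Uniform constants:** Assume (4) and $\delta^2\ge1/2$. Then $k_B\ge\eta-1/(4a)\ge\sigma^2/(16a)$. Between $\delta$ and $c$ we have $s(s+c)\ge1$, so

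$$k_S\ge\tfrac12\sqrt{1-4\eta}\ge\frac{\sigma}{4\sqrt a}\ge\frac{\sigma^2}{16a}.$$

We may therefore take $m=\sigma^2/(16a)$ and $M=2aR^4$. These constants and $L$ are all $\Theta(1)$ when $\sigma^2=\Theta(1)$ and $\delta=O(1)$.

**Failure when $\delta^2\le p_-$:** Let $r\ge1$ and $\gamma\le1$. A population step multiplies $s$ by $1-\gamma(s^2-p_-)(s^2-p_+)$, which lies in $[0,1]$ for $0\le s\le\delta$. Hence $\|W_t-cP_S\|\ge c-\delta>0$ for all $t$.

Fix $d$, an accuracy $\varepsilon<c-\delta$ and any horizon $T$. By the law of large numbers and continuity, $\widetilde W_t\to W_t$ in probability as $n\to\infty$, for each $t\le T$. So the probability of reaching accuracy $\varepsilon$ within $T$ steps tends to zero.

This case occurs in the printed range. Take $\sigma^2=1$, $\eta=0.21$ and $\delta=0.51$. Then (4) holds, and $\delta^2=0.2601<0.3=p_-$.

### A.4 Sample Complexity on Downstream Tasks

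**Proof of Theorem 3.** Let $Z$ have rows $z_i^\top$, and put

$$X=\frac Z{\sqrt n},\qquad \bar\xi=\frac\xi{\sqrt n},\qquad Q=\hat P^\top=P+\Delta,\qquad\nu=\beta\,\frac{\sqrt r+u}{\sqrt n}.$$

**The good event:** With probability at least $1-5e^{-u^2/2}=1-\zeta$,

$$\tfrac12\|v\|\le\|Xv\|\le2\|v\|\ \text{ for all }v\in S,\qquad\|X\Delta\|_F\le2\varepsilon, \tag{6}$$

$$\|PX^\top\bar\xi\|\le2\nu,\qquad\|\Delta^\top X^\top\bar\xi\|\le2\varepsilon\nu. \tag{7}$$

The first bound in (6) is Fact 1 of Appendix C, applied to $Z$ restricted to $S$. The second is Fact 2 for the linear map $Z\mapsto Z\Delta/\sqrt n$, whose Frobenius and operator norms are at most $\varepsilon$ and $\varepsilon/\sqrt n$.

For (7), condition on an $X$ satisfying (6) and apply Fact 2 twice to the noise. Here we use $\|XP\|\le2$, $\|XP\|_F\le2\sqrt r$, $\|X\Delta\|\le\|X\Delta\|_F\le2\varepsilon$ and $r\ge1$.

**The optimality equation:** Let $h=\hat w-w^*$ and $N=(\|XQh\|^2+\rho\|h\|^2)^{1/2}$. From $\rho\ge\varepsilon^2$ and (6),

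$$\varepsilon\|h\|\le N,\qquad\|Ph\|\le2\|XQh-X\Delta h\|\le6N. \tag{8}$$

The loss is $\frac12\|XQw-Xw^*-\bar\xi\|^2+\frac\rho2\|w\|^2$, and its derivative at $\hat w$ in the direction $h$ vanishes. Since $Pw^*=w^*$, this says

$$N^2=\langle PX^\top\bar\xi,Ph\rangle+\langle\Delta^\top X^\top\bar\xi,h\rangle-\langle X\Delta w^*,XQh\rangle-\rho\langle w^*,Ph\rangle .$$

By (6)–(8), the right side is at most $(12\nu+2\nu+2\varepsilon+6\rho)N$. Hence $N\le14\nu+2\varepsilon+6\rho$. For $A=\hat P$ or $A=\hat P^\top$, we conclude that

$$\|A\hat w-w^*\|=\|Ph+(A-P)(h+w^*)\|\le7N+\varepsilon\le98\nu+15\varepsilon+42\rho.\qquad\square$$

## B Extension of Theorem 2 to Every $\alpha>0$

This appendix is not needed for the three results of Wang et al. It proves (5) for general $\alpha$.

Consider tuples $(W,C_0,C_1,C_2)$ of matrices with spectral norm at most $\Lambda$, where $C_0$ is symmetric and $C_0\succeq I/2$. Both tuples in (5) are of this kind when $D_t\le1/2$. Call a matrix function of the tuple *regular* if it is bounded in spectral norm and Lipschitz in Frobenius norm, with constants depending only on $\alpha$ and $\Lambda$. Sums and products of regular functions are regular.

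Let $H,H'$ be symmetric with orthonormal eigenpairs $(\mu_i,v_i)$ and $(\mu'_j,v'_j)$. If $f$ is $\ell$-Lipschitz on an interval containing both spectra, then

$$|v_i^\top(f(H)-f(H'))v'_j|=|f(\mu_i)-f(\mu'_j)|\,|v_i^\top v'_j|\le\ell\,|v_i^\top(H-H')v'_j| .$$

Squaring and summing gives $\|f(H)-f(H')\|_F\le\ell\|H-H'\|_F$.

It follows that $C_0^{\pm1/2}$ and $Y=WC_0^{1/2}$ are regular. For $q\in\{\alpha,2\alpha\}$, the matrix $(YY^\top)^qY$ is also regular, because it is the upper right block of $f(H)$ for

$$H=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix},\qquad f(x)=|x|^{2q}x,$$

and this $f$ is continuously differentiable. Hence $W_p^jW=(YY^\top)^{j\alpha}YC_0^{-1/2}$ is regular for $j=1,2$. So the right side of (1) is regular, which proves (5). $\square$

## C Technical Tools

These two standard facts are used only for Theorem 3. Both hold for every $u\ge0$.

**Fact 1** (Vershynin, 2010, Corollary 5.35). *Let $G$ be an $n\times r$ matrix with independent standard normal entries, where $n\ge r$. With probability at least $1-2e^{-u^2/2}$, all singular values of $G$ lie within $\sqrt r+u$ of $\sqrt n$.*

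**Fact 2.** *Let $A$ be a fixed matrix and $g$ a standard Gaussian vector. With probability at least $1-e^{-u^2/2}$,*

$$\|Ag\|\le\|A\|_F+u\|A\|.$$

This is Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) for the $\|A\|$-Lipschitz function $g\mapsto\|Ag\|$, whose mean is at most $\|A\|_F$.
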